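# The approximability of the Biased-TSP with k parts is Θ(log k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Biased-TSP, the points of a metric space are divided into $k$ parts, and the costs of edges between different parts are increased arbitrarily. We give a randomized algorithm with expected approximation factor $O(\log k)$ and running time $2^{k^{O(1)}}$ times a polynomial. We also show that a factor of $\Omega(\log k)$ is NP-hard to achieve for every sufficiently large fixed $k$. The best previous factor was $O(k)$. For fixed $k$, the factor $O(\log k)$ extends to every symmetric TSP instance in which any $k+1$ vertices include two whose direct edge is a shortest path. When the number of parts and their doubling dimensions are fixed, we obtain a randomized polynomial-time approximation scheme.

**Keywords:** TSP; Biased triangle inequality; Approximation algorithms; Hardness of approximation

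## 1. Introduction

The Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian tour in a complete graph with symmetric edge costs. With the triangle inequality it has a $3/2$-approximation [10]. Without it, no constant factor is possible unless P = NP [21]. It is therefore natural to ask how much of the triangle inequality an approximation algorithm needs.

Mohan, Ramani and Mishra [19] approached this question by restricting where the inequality may fail, while allowing it to fail by any amount. Their vertices are of two types, and only edges between different types may cost more than an underlying metric. The motivating example is drilling a circuit board, where a change of hole type forces a change of tool. They obtained a $7/2$-approximation and asked about the approximability with more than two types. We determine it up to an absolute constant factor.

### 1.1. Problem definition

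Let $V$ be a set of $n\ge3$ vertices with positive rational symmetric costs $\hat c$. A graph $F$ on $V$ is a *pattern* for $\hat c$ if there is a metric $c$ on $V$ such that

$$\hat c(u,v)=\beta(u,v)\,c(u,v),\qquad \beta\ge 1,\qquad \beta(u,v)=1\ \text{ for all } uv\in E(F).$$

An instance of the **$k$-Biased-TSP** consists of $\hat c$ and a partition $V_1,\dots,V_k$ of $V$, with empty parts allowed, such that the union of the cliques on the parts is a pattern. Neither $c$ nor the bias $\beta$ is given. The problem of [19] is the case $k=2$.

More generally, let $d$ be the shortest-path metric of $\hat c$. A pair $uv$ is *tight* if $\hat c(u,v)=d(u,v)$. An instance is **$k$-tight** if every set of $k+1$ vertices contains a tight pair. The $1$-tight instances are exactly the metric ones. Every instance of the $k$-Biased-TSP is $k$-tight (Observation 1).

### 1.2. Related work

Let $\alpha$ be the best approximation factor for the metric TSP. Zhao, Duong, Hong and Shin [22] improved the factor for two parts to $2\alpha+\varepsilon$. The work closest to ours is by Zhao et al. [23], who gave an $(\alpha k+1)$-approximation for $k$ parts in time $n^{O(2^kk!)}$.

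Andreae and Bandelt [1] allowed every triangle inequality to fail by a factor $\tau$. Bender and Chekuri [6] showed that the approximability is then $\Theta(\tau)$. Other algorithms assume that a few vertices account for all violations; see [24]. In the $k$-Biased-TSP, both the size and the number of violations are unbounded.

For unweighted graphs of bounded independence number, Hamiltonicity is decidable in polynomial time [13,16]. For doubling metrics, Bartal, Gottlieb and Krauthgamer [5] extended Arora's Euclidean approximation scheme [2]. We use their idea of separating regions with a light spanning tree from regions with a heavy one; see also [14].

### 1.3. Our results

We prove the following for $k\ge2$.

1. For every sufficiently large fixed $k$, approximating the $k$-Biased-TSP within $\gamma\log k$ is NP-hard, where $\gamma>0$ is an absolute constant (Theorem 1).
2. The $k$-Biased-TSP has an $O(\log k)$-approximation in time $2^{k^{O(1)}}$. The same factor holds for all $k$-tight instances in time $n^{k^{O(1)}}$ (Theorem 2).
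3. Consider a class of patterns closed under induced subgraphs. If its independence numbers are bounded, it admits a constant factor in polynomial time. Otherwise every constant factor is NP-hard (Corollary 1).
4. If $k$ is fixed and each part has bounded doubling dimension, there is a polynomial-time approximation scheme for arbitrary bias (Theorem 3). This covers the drilling problem with a fixed number of tools.

The algorithms are randomized, and their guarantees hold in expectation. Here and below, running times omit a factor polynomial in the input length. The constant in $O(\log k)$ is very large, so on general metrics the factors of [22,23] remain better for small $k$.

The algorithm rests on an exchange argument: if many tour edges travel along the same connection, some can be replaced by tight pairs that avoid it. This makes graphs of bounded treewidth tractable. It also lets us pay only $k^{O(1)}$ times for a connection, however often the optimal tour uses it. We then replace $d$ by a graph of treewidth $k^{O(1)}$ that stretches distances by $O(\log k)$ in expectation, once a very light set of connections is made free.

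## 2. Notations and preliminaries

We write $\sigma^*$ for an optimal tour and $s=\hat c-d\ge0$ for the *surcharge*. Functions on pairs are extended to tours by summation. For $Y\subseteq V$, the diameter $\operatorname{diam}(Y)$ and the minimum spanning tree length $\operatorname{mst}(Y)$ refer to $d$. Thus $\operatorname{mst}(V)\le d(\sigma^*)\le\hat c(\sigma^*)$. Balls $B(x,r)$ are closed. A metric has *doubling constant* $\lambda\ge2$, or doubling dimension $\log_2\lambda$, if every ball is covered by $\lambda$ balls of half its radius.

**Observation 1.** *Every edge of a pattern is tight.*

Indeed, $c$ is a metric below $\hat c$, so $c\le d\le\hat c$.

From now on the instance is $k$-tight, and $q=2048k^4(k+3)$. The next lemma plays the role of Arora's patching lemma [2]. Its repair step is a rerouting in the style of Chvátal and Erdős [11].

**Lemma 1.** *Among any $q$ edges of an oriented tour, there are six disjoint edges with the following property. They can be replaced by three tight pairs matching their tails and three tight pairs matching their heads, so that the result is a tour.*

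**Proof.** Put $m=32k^2$ and $N=q/2=m^2(k+3)$. Taking alternate edges of the given set in tour order yields disjoint edges $e_i=(u_i,v_i)$, $1\le i\le N$. Let $A_i$ consist of $i$ and all $l$ with $u_iu_l$ tight. Define $A'_i$ likewise for the heads.

At most $N/4$ indices have $|A_i|<N/(4k)$. To see this, repeatedly pick such an index and discard $A_i$. The picked tails contain no tight pair, so there are at most $k$ picks. The same bound holds for $A'_i$.

Hence we can choose $m$ indices with $|A_i\times A'_i|\ge N^2/(16k^2)=2N^2/m$. These products lie in a set of size $N^2$, so by inclusion–exclusion two of them share at least $2N^2/m^2$ elements. For the corresponding indices $i\ne j$, both $A_i\cap A_j$ and $A'_i\cap A'_j$ have size at least $2N/m^2=2k+6$.

Replace $e_i,e_j$ by $u_iu_j,v_iv_j$. This gives a tour, and we repair its two new edges.

Deleting $u_iu_j$ leaves a Hamiltonian path containing at least $2k+1$ edges $e_l$ with $l\in A_i\cap A_j$. We can name its ends $x,y$ so that, starting from $x$, at least $k+1$ of these edges are traversed from $u_l$ to $v_l$. Two of their heads form a tight pair $v_lv_{l'}$, with $e_l$ before $e_{l'}$. Then

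$$\langle x,\dots,u_l,\ y,\dots,v_{l'},\ v_l,\dots,u_{l'},\ x\rangle$$

is a tour whose three new edges are tight. Repair $v_iv_j$ in the same way, using $A'_i\cap A'_j$ and exchanging heads with tails. Only four of the $e_l$ have been deleted at that point, so enough remain. □

A *host* is a connected graph $G$ with nonnegative edge lengths such that $V\subseteq V(G)$ and $d_G\ge d$ on $V$. Put $w_G=d_G+s$, so that $w_G\ge\hat c$. For $P\subseteq E(G)$, let $\ell(P)$ be its total length. Let $d_{G/P}$ be the distance in $G$ when the edges of $P$ have length zero.

**Lemma 2.** *For every host $G$ and every $P\subseteq E(G)$, some tour $\sigma$ satisfies*
$$w_G(\sigma)\le s(\sigma^*)+d_{G/P}(\sigma^*)+2q\,\ell(P).$$

**Proof.** Consider tours $\sigma$ with $s(\sigma)\le s(\sigma^*)$, together with a walk in $G$ for each tour edge, such that the total length travelled outside $P$ is at most $d_{G/P}(\sigma^*)$. The tour $\sigma^*$ gives one such choice. Take one with the fewest edge traversals, and orient it. Every walk is then a path.

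Suppose that $q$ of these paths traverse an edge from $x$ to $y$. Apply Lemma 1 to their tour edges. Route each new pair of tails along the two initial subpaths ending at $x$, and each new pair of heads along the two final subpaths starting at $y$. No traversal or surcharge is added, and six traversals disappear. This is a contradiction, so each edge of $P$ is traversed at most $2q$ times. □

We use two known results. The first follows from the PCP theorem [3] and the reduction of Papadimitriou and Yannakakis [20]; see also [17].

**Lemma 3.** *There are constants $\Delta\ge3$ and $\delta>0$ for which it is NP-hard to distinguish the following cases for an $n$-vertex graph of maximum degree at most $\Delta$: it is Hamiltonian, or every cyclic ordering of its vertices has at least $\delta n$ nonadjacent consecutive pairs.*

The *greedy $(1+\eta)$-spanner* of a metric is built by scanning pairs in order of nondecreasing distance. A pair is added unless the current graph joins it within $1+\eta$ times its distance.

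**Lemma 4** ([8]). *For $0<\eta\le1/20$, the greedy $(1+\eta)$-spanner of a finite metric with doubling constant $\lambda$ has length at most $\eta^{-O(\log\lambda)}$ times that of a minimum spanning tree.*

## 3. Hard instances of the k-Biased-TSP

We make non-edges expensive, as in [6,21]. A distance colouring shows that the resulting instance needs only a constant number of parts.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $k$, approximating the $k$-Biased-TSP within $\gamma\log k$ is NP-hard.*

**Proof.** Let $\Gamma$ be a graph as in Lemma 3, and let $r=\lfloor\log_\Delta k\rfloor\ge2$. Each vertex has fewer than $\Delta^r\le k$ other vertices at distance less than $r$. Greedy colouring therefore gives $k$ parts in which distinct vertices are at distance at least $r$.

Let $\hat c=1$ on the edges of $\Gamma$ and $\hat c=r$ on all other pairs. The metric $c=\min\{d_\Gamma,r\}$ is at most $\hat c$ and equals $\hat c$ inside each part. So this is an instance of the $k$-Biased-TSP. Its optimum is $n$ in the first case of Lemma 3 and at least $(1+\delta(r-1))n$ in the second. □

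## 4. Approximation algorithm for the k-Biased-TSP

Section 4.1 shows how to optimize $w_G$ when $G$ has small treewidth. Sections 4.2 and 4.3 construct such a host, and Sections 4.4 and 4.5 bound the loss.

### 4.1. Algorithms for hosts of bounded treewidth

Let $G$ have treewidth $t\ge1$. A tree decomposition of this width can be found in time $2^{O(t^3)}$ times a polynomial [7].

**Lemma 5.** *A tour minimizing $w_G$ can be found in time $n^{O(qt)}$ times a polynomial in the size of $G$, given the tree decomposition.*

**Proof.** Make the decomposition rooted and binary, and assign each $v\in V$ to its own leaf whose bag contains $v$. For a node $x$, let $W_x$ be the set of vertices assigned to leaves of its subtree. These sets form a laminar family. Among the optimal tours, choose one minimizing the total number of crossings of the sets $W_x$, and orient it.

Suppose that $q(t+1)$ tour edges leave some $W_x$. Their shortest paths all meet the bag of $x$, so $q$ of the paths share a vertex $z$. Apply Lemma 1 to these $q$ edges. Routing the new pairs through $z$ shows that $w_G$ does not increase. The number of crossings of $W_x$ decreases.

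Every other cut of the family has a side $S$ contained in $W_x$ or in $V\setminus W_x$. If a new edge crosses $S$, then the deleted edge at its endpoint in $S$ also crossed $S$. This assignment is injective, so no cut gains crossings. This contradicts the choice of the tour.

Hence the tour induces fewer than $q(t+1)$ paths on each $W_x\ne V$. For each $x$ and each list of fewer than $q(t+1)$ endpoint pairs, compute the cheapest partition of $W_x$ into paths with these endpoints, allowing one-vertex paths. An entry is obtained from one entry for each child and at most $2q(t+1)$ edges between their endpoints. At the lowest node with $W_x=V$, we require a single cycle instead. There are $n^{O(qt)}$ choices per node. □

When the partition is given, losing a constant factor removes $k$ and $t$ from the exponent of $n$. Call a pair a *cross pair* if its vertices lie in different parts.

**Lemma 6.** *For the $k$-Biased-TSP, a tour minimizing $w_G$ within a factor of $17$ can be found in time $2^{(kt)^{O(1)}}$ times a polynomial in the size of $G$.*

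**Proof.** *Selecting cross pairs.* For each $u\in V_i$ and $v\in V_j$ with $i<j$, fix a shortest $u$–$v$ path in $G$. The *keys* of $uv$ are the triples $(z,i,j)$ with $z$ on this path. Put $M=50k^4$, and scan the cross pairs by nondecreasing $w_G$. Keep $uv$ unless $M$ previously kept pairs all have one of its keys in common and

- are pairwise disjoint, or
- all contain $u$, or
- all contain $v$.

We call these $M$ pairs *witnesses*. The kept pairs with a given key form a bipartite graph whose maximum degree and matching number are at most $M$. So there are at most $M^2$ of them.

*Eliminating rejected pairs.* Suppose that an oriented tour uses a rejected pair $uv$, and put $\omega=w_G(u,v)$. Write the witnesses as $a_lb_l$, with $a_l$ in the part of $u$. The vertices $u,v,a_l,b_l$ are all within $d_G$-distance $\omega$ of one vertex $z$, and hence within $2\omega$ of one another.

We use the following *extraction*. Suppose that a cycle contains disjoint stretches $x,A,y$ and $x',A',y'$ in its orientation, where $A,A'$ are subpaths of witness vertices. Suppose that $x,x'$ share a part, and so do $y,y'$. Deleting $A,A'$ and adding $xx',yy'$ leaves one cycle and increases the cost by at most $4\omega$.

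Assume first that the witnesses are disjoint. Discard the at most six that come within two tour edges of $u$ or $v$. From the rest, greedily select witnesses that are mutually at least three tour edges apart. Each choice eliminates at most ten, so more than $3k^4$ are selected.

If more than $k^2$ of them are tour edges, then two of these, say $a_1b_1$ and $a_2b_2$, agree in the parts of their predecessors and successors. Extract them and replace $uv$ by $u,a_2,a_1,b_1,b_2,v$.

Otherwise more than $2k^4$ are not tour edges. Three of these, numbered $1,2,3$, agree in the parts of the predecessor and successor of both $a_l$ and $b_l$. Extract $a_1,a_2$. Each $b_l$ keeps its two neighbours, possibly in reversed order. Two of them, $b_l$ and $b_{l'}$ with $l\in\{1,2\}$, are affected alike. Extract these as well, and replace $uv$ by $u,a_{3-l},a_l,b_l,b_{l'},v$.

If all witnesses contain $u$, apply the same selection to the vertices $b_l$ alone. Two of them, say $b_1,b_2$, can be extracted, and we replace $uv$ by $u,b_1,b_2,v$. The case of $v$ is symmetric.

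In each case we obtain a tour, and every new cross pair is kept. The extractions add at most $8\omega$, and so does the replacement of $uv$. Repeating this from an optimal tour gives a tour of at most $17$ times the cost with no rejected pair.

*Optimizing.* Form $G^*$ from $k$ disjoint copies of $G$ and a separate copy of $V$, whose vertices we call terminals. Join each terminal $v\in V_i$ at length zero to its copy in the $i$th copy of $G$. Add the kept pairs as edges between terminals, with lengths $w_G$.

A tour with no rejected pair gives a closed walk in $G^*$ of equal cost that visits each terminal exactly once. Conversely, each such walk gives a tour of no greater cost.

In each bag of the decomposition of $G$, replace every vertex $z$ by its $k$ copies, the terminal $z$ if $z\in V$, and the ends of all kept pairs whose paths contain $z$. This is a tree decomposition of $G^*$ of width $tk^{O(1)}$.

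We seek a cheapest connected Eulerian multigraph in $G^*$ with degree two at every terminal. No edge is needed more than twice. The usual dynamic program finds it by recording, for each bag, the used vertices, their degree parities, the terminal degrees and the partition into components. □

### 4.2. Hosts for sparse metrics

A set $X\subseteq V$ is *$K$-sparse*, for an integer $K\ge2$, if $\operatorname{mst}(Y)\le K\operatorname{diam}(Y)$ for all $Y\subseteq X$.

The next lemma is a weighted relative of the fact that graphs of linear growth have bounded treewidth [9]. Its three steps adapt an argument of Filtser and Solomon [12], the net-respecting edges of [5], and the ball separators of [15].

**Lemma 7.** *Let $X$ be $K$-sparse and $0<\varepsilon\le1$. In polynomial time one can construct a graph on $X$, with edge lengths $d$, that has treewidth $K^{O(\log(2/\varepsilon))}$ and preserves distances within a factor of $1+\varepsilon$.*

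**Proof.** Sparsity gives the packing bound

$$|Y|\le1+K\operatorname{diam}(Y)/\rho\quad\text{if the mutual distances in }Y\subseteq X\text{ exceed }\rho. \tag{1}$$

*Local lightness.* Put $\eta=\varepsilon/20$. Let $G_0$ be the greedy $(1+\eta)$-spanner of $X$, with metric $d_0$. No edge $e$ of $G_0$ has an alternative path of length at most $(1+\eta)d(e)$. Otherwise the last edge added to the resulting cycle would have been rejected.

For $Y\subseteq X$, the greedy $(1+\eta)$-spanner of $(Y,d_0)$ contains every edge $e$ of $G_0[Y]$. Indeed, a pair scanned before $e$ is no longer than $e$, so its shortest path in $G_0$ avoids $e$. Rejecting $e$ would therefore yield a short alternative path in $G_0$.

By (1) and $d\le d_0\le2d$, the metric $(Y,d_0)$ has doubling constant $O(K)$. By Lemma 4 and sparsity, $G_0[Y]$ has length at most $L\operatorname{diam}(Y)$, where $L=K^{O(\log(2/\varepsilon))}$.

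*Moving edges to nets.* A farthest-point ordering of $X$ gives sets $X_\rho$, shrinking as $\rho$ grows, whose mutual distances exceed $\rho$ and which cover $X$ within distance $\rho$. Replace each edge $uv$ of $G_0$, of length $l$, by the edge between the points of $X_{\eta l}$ nearest to $u$ and $v$. Call the result $G_1$.

We show that $d_{G_1}(x,y)\le(1+\varepsilon)d(x,y)$ by induction on $d(x,y)$. Consider an edge of length $l$ on a shortest $x$–$y$ path in $G_0$. Its ends move by at most $\eta l<d(x,y)$. By induction, they are joined in $G_1$ within $2\eta l+(1+2\eta)l+2\eta l$. It remains to note that $(1+\eta)(1+6\eta)\le1+\varepsilon$.

*Separators.* Put $b=\lceil1+4K/\eta+16L\rceil$. We claim that for $x\in X$ and $r>0$, there is a ball $Y$ around $x$, of radius in $[r,2r]$, such that $b$ vertices cover all edges of $G_1$ leaving $Y$.

Edges of original length greater than $r$ have their ends in $X_{\eta r}$. By (1), this set has at most $1+4K/\eta$ points in $B(x,2r)$. The other edges with an end in $B(x,2r)$ come from $G_0[B(x,4r)]$, and have total length at most $16Lr$. A uniformly random radius cuts at most $16L$ of them in expectation. This proves the claim.

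Let $W\subseteq X$ have size $m=(8K+2)b+1$. Choose a ball $B(x,r)$ of least radius containing more than $b$ points of $W$. By (1), $B(x,2r)$ is covered by $8K+1$ balls of radius $r/2$, so it contains at most $(8K+1)b$ points of $W$. The ball $Y$ of the claim thus has more than $b$ points of $W$ on each side.

We show by induction on $|U|$ that, for $W\subseteq U\subseteq X$ with $|W|\le m$, the graph $G_1[U]$ has a tree decomposition with bags of size at most $m+b$, one of which contains $W$. This is trivial if $|U|\le m+b$. Otherwise enlarge $W$ within $U$ to size $m$. Take $Y$ as above, and let $Z\subseteq U$, $|Z|\le b$, cover the edges of $G_1[U]$ leaving $Y$. Apply induction to

$$\big((W\cap Y)\cup Z,\ (U\cap Y)\cup Z\big)\quad\text{and}\quad\big((W\setminus Y)\cup Z,\ (U\setminus Y)\cup Z\big).$$

In both pairs, both sets are smaller than before. Join the two decompositions through the bag $W\cup Z$. □

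### 4.3. Hosts for general metrics

Fix $\Lambda=10^4$, an integer $Q>\Lambda$, and $0<\varepsilon\le1$. Let $r_0>0$ be smaller than the minimum distance in $V$, and put $r_j=\Lambda^jr_0$. Let $J\ge1$ be least with $r_{J-1}\ge\operatorname{mst}(V)$.

#### 4.3.1. Hubs

We first choose, deterministically, the places where the metric is dense. Embed $V$ isometrically in $\ell_\infty^n$ by $v\mapsto(d(v,u))_{u\in V}$. Draw a minimum spanning tree $T$ with straight segments, and let $\mu_0$ be the sum of their length measures. For $j=1,\dots,J$, do the following.

1. Let $D_j=\{x\in V:\mu_{j-1}(B(x,2r_j))\ge Qr_j\}$.
2. Let $H_j$ be a maximal subset of $D_j$ whose mutual distances exceed $12r_j$. Its points are the *hubs of level $j$*.
3. Obtain $\mu_j$ from $\mu_{j-1}$ by erasing all mass in the balls $B(h,2r_j)$, $h\in H_j$, and then placing an atom of mass $6r_j$ at each $h\in H_j$.

**Lemma 8.**

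(a) *$\sum_j|H_j|\,r_j\le\operatorname{mst}(V)/(Q-6)$, and $D_J=\emptyset$.*

(b) *Let $x\in V\setminus D_j$ and $Y\subseteq V\cap B(x,r_j)$. Suppose that $|Y\cap B(g,6r_i)|\le1$ for every hub $g$ of every level $i<j$. Then $\operatorname{mst}(Y)\le4Qr_j$.*

**Proof.** (a) The balls erased at one level are disjoint. Each hub of level $j$ therefore reduces the total mass by at least $(Q-6)r_j$. The total mass never exceeds $\operatorname{mst}(V)<Qr_J$.

(b) Consider the situation after level $j-1$. A point of $T$ is *exposed* if it lies in no erased ball. A hub is *alive* if its atom has not been erased. Every unexposed point lies within $3r_i$ of an alive hub of some level $i$. This follows by induction: if a hub $h$ of level $l>i$ erases the atom of $g\in H_i$, then $B(g,3r_i)\subseteq B(h,3r_l)$.

Let $\kappa(t)$ be the number of components of the graph on $Y$ joining points at distance at most $4t$. By Kruskal's algorithm, $\operatorname{mst}(Y)=4\int_0^\infty(\kappa(t)-1)\,dt$.

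Suppose that $\kappa(t)\ge2$, so that $t<r_j/2$. Since $T$ is connected, for each component we can choose a point of $T$ at distance exactly $t$ from it. These $\kappa(t)$ points are at distance exactly $t$ from $Y$ and more than $2t$ from one another.

The function $d(\cdot,Y)$ is $1$-Lipschitz along $T$. Hence the number of exposed chosen points, integrated over $t$, is at most the exposed length in $B(x,2r_j)$.

Let $g$ be an alive hub of level $i$. The ball $B(g,3r_i)$ contains a chosen point only for $t$ in an interval of length $6r_i$, and only if $g\in B(x,2r_j)$. It never contains two at once. Otherwise $t<3r_i$, and two points of $Y$ would lie in $B(g,6r_i)$. So the atom of $g$ pays for the chosen points in its ball.

Altogether, $\operatorname{mst}(Y)\le4\mu_{j-1}(B(x,2r_j))<4Qr_j$. □

#### 4.3.2. Random clusters

Away from the sets $D_j$, we partition $V$ using truncated exponential shifts, following [4,18]. For $1\le j\le J$, let $N_j$ be a maximal subset of $V$ whose mutual distances exceed $12r_{j-1}$. Make the following choices independently.

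- Draw $\tau_j$ uniformly from $[7r_j,8r_j]$, and put $Z_j=\{v\in V:d(v,D_j)\le\tau_j\}$.
- For each $y\in N_j$, draw a shift $\zeta_y\in[0,r_j/10]$ with density proportional to $e^{-\gamma_j\zeta}$, where $\gamma_j=20\ln Q/r_j$.

Let $y_j(v)$ be the point $y\in N_j$ maximizing $\zeta_y-d(v,y)$. Then $d(v,y_j(v))\le r_j/10+12r_{j-1}\le r_j/5$. The *label* $\xi_j(v)$ is a special symbol $*$ if $v\in Z_j$, and is $y_j(v)$ otherwise.

We treat the random real numbers as exact. Using polynomially many bits changes the labels with exponentially small probability.

**Lemma 9.** *Let $U\subseteq V$ be a fixed set of diameter $t\le r_j/2$. The expected number of distinct sequences $(\xi_j(v),\dots,\xi_J(v))$, $v\in U$, is at most $Q^{100t/r_j}$.*

**Proof.** The levels are independent, so it suffices to show that $\mathbb E|\xi_j(U)|\le Q^{81t/r_j}$ and to multiply these bounds. If $U\subseteq D_j$, the only label is $*$. Otherwise fix $x\in U\setminus D_j$.

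All values of $y_j$ on $U$ lie in $Y=N_j\cap B(x,r_j)$. Lemma 8(b) applies to $Y$, and gives $|Y|\le1+\Lambda Q/3\le Q^2-1$.

Put $\theta=1/(Q^2-1)$ and $f(a)=\Pr[\zeta_y\ge a]$. The function $f+\theta$ is proportional to $e^{-\gamma_ja}$ on $[0,r_j/10]$, and is constant on each side of that interval. With $z=e^{2\gamma_jt}$, it follows that

$$f(a-2t)\le z\,f(a)+(z-1)\theta\qquad\text{for all }a.$$

If $y\in y_j(U)$, then $\zeta_y-d(x,y)$ is within $2t$ of the maximum at $x$. Conditioning on the other shifts, we get

$$\Pr[y\in y_j(U)]\le z\Pr[y=y_j(x)]+(z-1)\theta .$$

Summing over $Y$ gives $\mathbb E|y_j(U)|\le2z-1\le z^2=Q^{80t/r_j}$. Passing from $y_j$ to $\xi_j$ adds at most one value, and only if $Z_j$ splits $U$. This has probability at most $t/r_j$. Finally, $Q^{80t/r_j}+t/r_j\le Q^{81t/r_j}$. □

Put $Z_0=V$ and $p_0(v)=v$. For $j\ge1$, breaking ties by a fixed order, define

$$p_j(v)=\begin{cases}\text{the hub in }H_j\text{ nearest to }p_{j-1}(v),&v\in Z_j,\\ y_j(v),&v\notin Z_j.\end{cases}$$

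Every vertex of $Z_j$ is within $20r_j$ of $H_j$. By induction, $d(v,p_j(v))\le21r_j$.

Two vertices are in the same *cluster of level $j$* if they agree on $p_j$ and on all labels of level at least $j$. The common value of $p_j$ is the *anchor* of the cluster. Since $p_{j+1}$ is determined by $p_j$ and $\xi_{j+1}$, the clusters are nested. Those of level $0$ are singletons, and the only cluster of level $J$ is $V$. Clusters of different levels are regarded as distinct even when they are equal as sets.

A cluster of level $j$ is either contained in $Z_j$ or disjoint from it. In the first case it is *dense*.

#### 4.3.3. Construction of the host

> **Procedure** `Host`$(Q,\varepsilon)$.
>
> 1. Compute the hubs and the random clusters.
> 2. Mark the cluster of level $J$ and every dense cluster. For each dense cluster of level $j\ge1$, also mark its subclusters of level $j-1$.
> 3. Form a tree on the marked clusters. The parent of a cluster is the lowest marked cluster of higher level containing it. The length of a tree edge is the distance between the two anchors. Identify the leaves with $V$.
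> 4. For each marked cluster $S$ that is not dense, let $Y_S$ be the set of anchors of its children. Add a new copy of the graph of Lemma 7 on $Y_S$, and join each child to the copy of its anchor at length zero.
> 5. **Return** the resulting graph $G$.

Each vertex of $G$ is located at a point of $V$, and each edge is as long as the distance between the locations of its ends. Hence $G$ is a host. It is computed in time polynomial in the input length and $J$.

**Lemma 10.** *Each $Y_S$ is $8\Lambda Q$-sparse, and $G$ has treewidth $Q^{O(\log(2/\varepsilon))}$.*

**Proof.** Let $S$ have level $j$. Every child of $S$ is dense, because a marked non-dense cluster other than the root has a dense parent. If a child $A$ has level $i$, its anchor is therefore a hub of level $i$, unless $i=0$.

The clusters above $A$, up to and including $S$, are not dense. So $A\cap Z_l=\emptyset$ for $i<l\le j$. Since $\tau_l\ge7r_l$ and $21r_i\le r_l$, the anchor $y$ of $A$ satisfies

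$$d(y,g)>6r_l\qquad\text{for all }g\in H_l,\ i<l\le j. \tag{2}$$

It follows that

$$|Y_S\cap B(g,6r_l)|\le1\qquad\text{for all }g\in H_l,\ l\le j. \tag{3}$$

Indeed, by (2), two such points would be anchors of children of levels $i'\ge i\ge l$. They would be hubs at distance at most $12r_l$. This contradicts the separation of $H_i$ if $i=i'$, and contradicts (2) if $i<i'$.

Now let $Y\subseteq Y_S$ have diameter $t>0$. The vertices of $S$ are within $r_j/5$ of its anchor, so $t\le2(r_j/5+21r_{j-1})\le r_j/2$. Let $l$ be least with $r_l\ge2t$. Then $1\le l\le j$ and $r_l\le2\Lambda t$.

Take a child $A$ with anchor $y\in Y$. Its level is less than $l$, since otherwise (3) fails for $g=y$. Hence any $x\in A$ lies outside $D_l$, and $Y\subseteq B(x,21r_{l-1}+t)\subseteq B(x,r_l)$. By (3) and Lemma 8(b), $\operatorname{mst}(Y)\le4Qr_l\le8\Lambda Qt$.

Finally, $G$ is glued at cut vertices from pieces of two kinds. A piece is either a star, or a graph from Lemma 7 with pendant vertices attached and one further vertex added. This gives the treewidth bound. □

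**Lemma 11.** *For distinct $u,v\in V$, there is a level $b\ge0$ such that $\{u,v\}$ meets $Z_b$, no cluster of level less than $b$ contains both $u$ and $v$, and*
$$d_G(u,v)\le(1+\varepsilon)d(u,v)+130r_b.$$
*In particular, a cluster of level $j$ has $d_G$-diameter at most $214r_j$.*

**Proof.** A tree edge whose upper end has level $i$ has length at most $22r_i$. So the path from a leaf to an ancestor of level $i$ has length at most $23r_i$.

Let $S$ be the lowest common ancestor of $u$ and $v$. If $S$ is dense, let $b$ be its level and use the tree path. The children of $S$ are its subclusters of level $b-1$, so $u$ and $v$ lie in different ones.

Otherwise the two children of $S$ containing $u$ and $v$ are dense. Let $b$ be the larger of their levels. Climb to these children and pass through the graph on $Y_S$. The length is at most $46r_b+(1+\varepsilon)(d(u,v)+42r_b)$.

If $u,v$ share a cluster of level $j$, then $b\le j$ and $d(u,v)\le42r_j$. This gives the last statement. □

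### 4.4. The algorithm and its analysis

> **Algorithm 1.**
> **Input:** A $k$-tight instance, with its partition if it is given as an instance of the $k$-Biased-TSP.
> **Output:** A Hamiltonian tour.
>
> 1. Compute $d$ and $s$. Let $r_0$ be half the minimum distance.
> 2. Let $G=$ `Host`$(q^2,1)$.
> 3. **Return** the tour of Lemma 6 if the partition is given, and the tour of Lemma 5 otherwise.

To apply Lemma 2, we construct a random set $P\subseteq E(G)$. It is used only in the analysis.

Fix a representative vertex in each cluster. We say that $P$ *links $U$ at level $i$* if the representatives of all level-$i$ clusters meeting $U$ lie in one component of $(V(G),P)$. For $h\in H_j$, put $U_h=V\cap B(h,21r_j)$. We say that $P$ *serves* $h$ if it links $U_h$ at level $j+1$.

**Lemma 12.** *Let $U\subseteq V$ be a fixed nonempty set of diameter at most $42r_j$. Suppose that $P$ always serves all hubs of level greater than $j$. Then there are a number $\rho\ge0$ and a random partition of $U$ into $\nu$ classes such that:*

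(a) *$d_{G/P}(u,v)=O(r_j)$ within a class, and $d_{G/P}(u,v)\le\rho$ between classes;*

(b) *$\rho\Pr[\nu>1]=O(r_j\log Q)$ and $\rho\,\mathbb E[\nu-1]=O(r_j\sqrt Q)$.*

**Proof.** Let $a>j$ be least such that $U\subseteq U_h$ for some $h\in H_a$. Put $a=\infty$ if there is no such level. The value of $a$ is not random. The set $U$ misses $Z_i$ for $j<i<a$, since $20r_i+42r_j\le21r_i$.

If $a=\infty$, Lemma 11 gives $d_G(u,v)=O(r_j)$ on $U$. If $a<\infty$, then $h$ is served, so

$$d_{G/P}(u,v)\le428r_{a+1}\qquad\text{for all }u,v\in U.$$

Thus for $a\in\{j+1,\infty\}$ we take one class and $\rho=0$.

Otherwise take $\rho=428r_{a+1}$, and partition $U$ by the clusters of level $a-1$. Within a class, the level $b$ of Lemma 11 is less than $a$, and hence at most $j$. This proves (a).

Since $U$ misses $Z_{a-1}$, the classes are determined by the labels of level at least $a-1$. Put $x=r_{j+1}/r_{a-1}\le1$, so that $\rho=O(r_j/x)$. Lemma 9 gives $\mathbb E\nu\le Q^{x/2}$. By convexity, $\mathbb E[\nu-1]\le x\sqrt Q$. Also $\Pr[\nu>1]\le\min\{1,Q^{x/2}-1\}\le x\ln Q$. □

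> **Procedure** `Link`$(U,i)$. While $P$ does not link $U$ at level $i$, do the following. Among the pairs $u,v\in U$ whose level-$i$ representatives lie in different components of $(V(G),P)$, choose one minimizing $d_{G/P}(u,v)$. Add to $P$ a path between these representatives that is shortest for $d_{G/P}$.

Suppose that Lemma 12 applies to $U$ and $j$, and that $i\le j+1$. A step adds length at most $d_{G/P}(u,v)+428r_i$. This is $O(r_j)$ as long as some class is not linked. After that, at most $\nu-1$ steps remain. Hence

$$\mathbb E[\text{added length}]=O(r_j)\big(\mathbb E[\text{number of steps}]+\sqrt Q\big). \tag{4}$$

**Lemma 13.** *There is a random set $P\subseteq E(G)$ serving all hubs such that $\mathbb E\,\ell(P)=O(\operatorname{mst}(V)/\sqrt Q)$ and $\mathbb E\,d_{G/P}(u,v)=O(\log Q)\,d(u,v)$ for all $u,v\in V$.*

**Proof.** Start with $P=\emptyset$. For $j=J-1,\dots,1$ and each $h\in H_j$, run `Link`$(U_h,j+1)$.

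Each step merges components containing representatives. So the total number of steps for level $j$ is at most the number of level-$(j+1)$ clusters that meet some $U_h$ with $h\in H_j$.

A non-dense cluster of level $j+1$ is determined by its labels of level at least $j+1$. By Lemma 9, at most $\sqrt Q$ of these meet each $U_h$ in expectation. A dense cluster of level $j+1$ lies in $U_{h'}$, where $h'\in H_{j+1}$ is its anchor. It is determined by $h'$ and its labels of level at least $j+2$. So there are at most $\sqrt Q$ of these for each $h'$ in expectation.

By (4) and Lemma 8(a),

$$\mathbb E\,\ell(P)=O(\sqrt Q)\sum_j\big(|H_j|+|H_{j+1}|\big)r_j=O\big(\operatorname{mst}(V)/\sqrt Q\big).$$

For distinct $u,v$, let $j$ be least with $d(u,v)\le r_j$. Then $r_j\le\Lambda d(u,v)$. Lemma 12 with $U=\{u,v\}$ gives $\mathbb E\,d_{G/P}(u,v)=O(r_j\log Q)$. □

**Theorem 2.** *Let $k\ge2$. On every $k$-tight instance, Algorithm 1 returns a tour of expected cost $O(\log k)\,\hat c(\sigma^*)$. Up to a factor polynomial in the input length, its running time is $n^{k^{O(1)}}$ in general and $2^{k^{O(1)}}$ for the $k$-Biased-TSP.*

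**Proof.** Here $Q=q^2=k^{O(1)}$. By Lemma 10, $G$ has treewidth $k^{O(1)}$, so Lemmas 5 and 6 give the running times. Let $\sigma$ be the returned tour. By $\hat c\le w_G$ and Lemmas 2 and 13,

$$\mathbb E\,\hat c(\sigma)\le17\Big(s(\sigma^*)+O(\log Q)\,d(\sigma^*)+2q\cdot O(\operatorname{mst}(V)/q)\Big)=O(\log k)\,\hat c(\sigma^*).\qquad\square$$

**Corollary 1.** *Let $\mathcal F$ be a class of graphs closed under induced subgraphs. Consider the TSP on instances that have a pattern in $\mathcal F$. If the independence numbers in $\mathcal F$ are bounded, it has a randomized polynomial-time constant-factor approximation. Otherwise, approximating it within any constant factor is NP-hard.*

**Proof.** The first statement follows from Observation 1 and Theorem 2. In the second case, $\mathcal F$ contains all edgeless graphs. An edgeless graph is a pattern for every $\hat c$, by taking a sufficiently small uniform metric $c$. The hardness result of [21] then applies. □

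### 4.5. Algorithm for parts of bounded doubling dimension

In a doubling metric, we can afford to link much smaller clusters around each hub.

**Lemma 14.** *Suppose that $(V,d)$ has doubling constant $\lambda$. Let $m\ge1$ be an integer, and choose $r_0$ so that $r_m$ is smaller than the minimum distance. There is a random set $P\subseteq E(G)$ with $\mathbb E\,\ell(P)\le\lambda^{O(m^2)}\operatorname{mst}(V)/\sqrt Q$ such that, for all $u,v\in V$,*
$$\mathbb E\,d_{G/P}(u,v)\le\big(1+\varepsilon+O(\Lambda^{-m}\log Q)\big)\,d(u,v).$$

**Proof.** Start with the set of Lemma 13. For each hub $h$ of each level $i$, put $U_h^+=V\cap B(h,21r_{i+m})$ and $i'=\max\{i-m,0\}$. Run `Link`$(U_h^+,i')$.

A cluster of level $i'$ is determined by $p_{i'}$ and the labels of level at least $i'$. Consider the values on $U_h^+$ of $p_{i'}$, or of one label $\xi_l$ with $i'\le l\le i+m$. Apart from $*$, they lie in $B(h,42r_{i+m})$ and come from at most two sets with mutual distances at least $\Lambda^{-m-1}r_i$. So each of these $O(m)$ functions takes $\lambda^{O(m)}$ values.

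By Lemma 9, the higher labels give at most $\sqrt Q$ sequences in expectation. Thus (4), with $j=i+m$, bounds the expected added length by $\lambda^{O(m^2)}\sqrt Q\,r_i$. Lemma 8(a) now gives the bound on $\mathbb E\,\ell(P)$.

Fix distinct $u,v$, and let $j$ be least with $d(u,v)\le r_j$. Then $j>m$. Let $a>j-m$ be least such that $u,v\in U_h^+$ for some $h\in H_a$, and put $a=\infty$ if there is none. As before, $u,v\notin Z_i$ for $j-m<i<a$.

Suppose that $a=\infty$, or that $u,v$ share a cluster of level $a-1$. Then $b\le j-m$ in Lemma 11, and

$$d_G(u,v)\le\big(1+\varepsilon+O(\Lambda^{-m})\big)\,d(u,v). \tag{5}$$

If $a<\infty$, the linking of $U_h^+$ always gives $d_{G/P}(u,v)=O(\Lambda^{-m}r_a)$. (When $a\le m$, the linked clusters are singletons and this distance is zero.) This proves the lemma if $a\le j+1$.

Finally, let $j+2\le a<\infty$. By Lemma 9, $u$ and $v$ lie in different clusters of level $a-1$ with probability $O(\log Q)\,d(u,v)/r_{a-1}$. This event contributes $O(\Lambda^{-m}\log Q)\,d(u,v)$ to the expectation. Outside it, (5) holds. □

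**Theorem 3.** *Fix $k$, $\lambda$ and $\varepsilon>0$. For instances of the $k$-Biased-TSP in which each part has doubling constant at most $\lambda$, there is a randomized polynomial-time algorithm that returns a tour of expected cost at most $(1+\varepsilon)\hat c(\sigma^*)$.*

**Proof.** We may assume that $\varepsilon\le1$. By Observation 1, $d=\hat c$ on each part. A $d$-ball of radius $r$ meets a part in a set of diameter at most $2r$, which is covered by $\lambda^2$ balls of radius $r/2$. Hence $(V,d)$ has doubling constant at most $k\lambda^2$.

Put $m=\lceil\log_\Lambda(\varepsilon^{-1}\ln Q)\rceil$. As $Q\to\infty$, we have $(k\lambda^2)^{O(m^2)}=Q^{o(1)}$. So we can choose $Q$, depending only on $k,\lambda,\varepsilon$, such that Lemma 14 gives $2q\,\mathbb E\,\ell(P)\le\varepsilon\operatorname{mst}(V)$.

Let $r_m$ be half the minimum distance, construct $G=$ `Host`$(Q,\varepsilon)$, and apply Lemma 5. The treewidth is constant, so this takes polynomial time. By Lemmas 2 and 14, the expected cost is at most

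$$s(\sigma^*)+(1+O(\varepsilon))\,d(\sigma^*)+\varepsilon\operatorname{mst}(V)\le(1+O(\varepsilon))\,\hat c(\sigma^*).$$

Rescaling $\varepsilon$ completes the proof. □

## 5. Conclusion

Unless NP ⊆ BPP, the best factor achievable in randomized polynomial time for the $k$-Biased-TSP grows as $\Theta(\log k)$ with the fixed number $k$ of parts. The same holds for $k$-tight instances.

The proofs also determine the effect of a bound $\beta\le\beta_0$ on the bias, up to constant factors. Christofides' algorithm on $d$ gives the factor $3\beta_0/2$. The construction of Section 3 works for every integer $2\le r\le\log_\Delta k$ and has bias at most $r/2$. The approximability is therefore $\Theta(\min\{\beta_0,\log k\})$.

We leave open whether Algorithm 1 can be derandomized, and whether its fixed-parameter running time extends to all $k$-tight instances.
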